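# Nash Equilibria in Strategic Trading: Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Shi studied a game in which $n$ traders each acquire a fixed number of whole shares over $T$ periods, under temporary and permanent market impact. They computed approximate coarse correlated equilibria (CCE) in pseudo-polynomial time and left the complexity of Nash equilibria open. We compute approximate *Nash* equilibria in time polynomial in the same parameters, for every mix of the two impacts, whenever the number of distinct target volumes or the horizon is bounded. With volumes written in binary, we show that the general problem is PPAD-hard at inverse-polynomial accuracy, and PPAD-hard at inverse-exponential accuracy even for a constant number of traders. In contrast, an exact CCE of every instance can be computed in time polynomial in the input length.

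## 1 Introduction

A trader who must build a large position by a deadline moves prices for everyone in the market. Temporary impact rewards spreading an order over time, while permanent impact rewards trading before one's rivals. Chriss (2024) modeled this conflict as a game in continuous time. Kearns and Shi (2025) studied the version with whole shares, which has $n$ players, $T$ periods, a bound $\theta$ on each trade, and a weight $\kappa$ on permanent impact.

Their main theorem is that Follow the Perturbed Leader reaches an $\varepsilon$-approximate CCE in $O(n^2\theta^5T^6/\varepsilon^2)$ rounds, each taking time $O(n\theta^2T^2)$. For correlated equilibria their bound is exponential in $1/\varepsilon$. Their Nash guarantees cover only $\kappa=0$, where the game has a potential, and $\kappa=2$, where it is constant-sum.

We strengthen this theorem and identify limits on further strengthening. Let $k\le n$ be the number of distinct target volumes.

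- **Nash equilibria for every $\kappa$.** If $k$ or $T$ is bounded, an $\varepsilon$-approximate mixed Nash equilibrium can be computed in time polynomial in $n,T,\theta,\kappa$, $1/\varepsilon$ and the input length (Theorem 4.1). This covers any fixed number of players. For $\kappa\le2$, the dependence on $\theta$ is polylogarithmic.
- **Exact CCE for every instance.** An exact CCE can be computed in time polynomial in the input length (Theorem 5.1). This removes the dependence on $\varepsilon$ and replaces $\theta$ by $\log\theta$.
- **Hardness in general.** Already for $\kappa\in(1.11,1.12)$, Nash equilibria are PPAD-hard to compute at inverse-polynomial accuracy. At inverse-exponential accuracy this holds with a constant number of players (Theorem 6.1). So unless PPAD is tractable, our guarantee for $\kappa\le2$ can neither drop the bound on $\min\{k,T\}$ nor replace $1/\varepsilon$ by $\log(1/\varepsilon)$.

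The hardness proof is the main technical step. All traders have the same cost function and the same limits, so each is described by a single integer. We show that these integers can encode a program that every equilibrium must execute.

### 1.1 Related Work

The closest subsequent work is by Hossain et al. (2026). They treat divisible shares, with utilities strictly concave in a player's own schedule, and use strong monotonicity to compute the unique equilibrium. Lemma 3.2 borrows that idea. Their results do not cover whole shares, or the range $\kappa>2$, where costs are concave in a player's own schedule.

General methods are unlikely to go much beyond CCE, since even approximate correlated equilibria are PPAD-hard in games over polytopes (Anagnostides et al., 2026). Bichler and Ghosh (2026) prove hardness for another integer allocation game, Colonel Blotto. There the input includes a value for each battlefield, whereas a trading game has no data attached to individual periods.

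Several of our tools are standard. Describing mixed strategies by marginals is familiar from Ahmadinejad et al. (2016), and our rounding is the systematic sampling of Madow (1949). Our dynamic programs adapt the grid methods of Kearns, Littman and Singh (2001) and Kearns and Mansour (2002). Theorem 5.1 applies the ellipsoid-against-hope method (Papadimitriou and Roughgarden, 2008; Jiang and Leyton-Brown, 2015; Farina and Pipis, 2024). Simulating circuits by equilibria goes back to Daskalakis, Goldberg and Papadimitriou (2009) and Chen, Deng and Teng (2009). Our use of sum-preserving gates and complementary signals echoes the conservative logic of Fredkin and Toffoli (1982).

## 2 Model and Preliminaries

**The trading game.** An instance consists of integer volumes $V_1,\dots,V_n$, integer limits $\theta_L<\theta_U$, a horizon $T$, and a rational $\kappa\ge0$. The horizon is written in unary and the other numbers in binary. Put $\theta=\max\{|\theta_L|,|\theta_U|\}$.

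**Definition 2.1 (Trading Strategy).** Let $K_i=\{x\in[\theta_L,\theta_U]^T:\sum_tx_t=V_i\}$, which we assume is nonempty. The strategies of player $i$ form the set $\mathcal A_i=K_i\cap\mathbb Z^T$. The coordinate $x_{it}$ is the number of shares she buys in period $t$.

Write $X=\sum_ix_i$ and $X_{-i}=X-x_i$. Define $(By)_t=y_t+\kappa\sum_{s<t}y_s$.

**Definition 2.2 (Cost of Trading).** Player $i$ pays $c(x_i,x_{-i})=\langle x_i,BX\rangle$.

Let $\alpha=1-\kappa/2$. Expanding a square gives $\langle y,By\rangle=\alpha\|y\|^2+\frac\kappa2(\sum_ty_t)^2$, the identity behind the decomposition of Kearns and Shi. Hence
$$c(x_i,x_{-i})=\alpha\|x_i\|^2+\langle x_i,BX_{-i}\rangle+\tfrac\kappa2V_i^2.\tag{1}$$

**Equilibria concepts.** A distribution over profiles is an *$\varepsilon$-CCE* if no player can lower her expected cost by more than $\varepsilon$ by switching to a fixed strategy. If it is also a product distribution, it is an *$\varepsilon$-Nash equilibrium*. In that case it is an $\varepsilon$-correlated equilibrium too. Mixed strategies and CCE are given as explicit lists with rational probabilities.

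## 3 A Convex Game on Expected Schedules

By (1), a player affects the others only through her expected schedule. She should therefore realize that expectation as cheaply as possible. This observation gives a convex game for every $\kappa$.

For $\kappa\le2$, let $\phi:\mathbb R\to\mathbb R$ equal $\alpha z^2$ at the integers and be affine between them. Then
$$0\le\phi(z)-\alpha z^2\le\alpha/4,\qquad|s-2\alpha z|\le\alpha\ \text{ for all }s\in\partial\phi(z).\tag{2}$$
For $\kappa>2$, let $\phi=0$. Put $\Phi(x)=\sum_t\phi(x_t)$. In the *mean game*, player $i$ chooses $x_i\in K_i$ and pays $\Phi(x_i)+\langle x_i,BX_{-i}\rangle$.

**Lemma 3.1.** *A rational pure $\varepsilon$-equilibrium of the mean game can be converted in polynomial time into an $\varepsilon$-Nash equilibrium of the trading game.*

*Proof.* By (1), it suffices to find a constant $C_i$ with two properties. First, $\alpha\|y\|^2\ge\Phi(y)+C_i$ for all $y\in\mathcal A_i$. Second, every $x\in K_i$ is the mean of an efficiently computable distribution on $\mathcal A_i$ with $\alpha\,\mathbb E\|y\|^2=\Phi(x)+C_i$.

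If $\kappa\le2$, take $C_i=0$. Let $a_t=\sum_{s\le t}x_s$, draw $U$ uniformly from $[0,1)$, and set $y_t=\lfloor a_t+U\rfloor-\lfloor a_{t-1}+U\rfloor$. Then $y\in\mathcal A_i$, $\mathbb Ey=x$, and $y_t\in\{\lfloor x_t\rfloor,\lceil x_t\rceil\}$. So $\alpha\,\mathbb Ey_t^2=\phi(x_t)$, and there are at most $T$ outcomes.

If $\kappa>2$, note that a vertex of $K_i$ has at most one coordinate strictly between the limits. The vertices are therefore integral and are permutations of one another. Their common norm $\rho$ is the largest norm on $K_i$. Take $C_i=\alpha\rho^2$, and write $x$ as a convex combination of vertices by the constructive Carathéodory theorem. ∎

For $\kappa\le2$, the game with divisible shares tells us roughly where the equilibria lie.

**Lemma 3.2.** *For $\kappa\le2$ and any $n$, an $(\alpha T/4)$-equilibrium $x^\circ$ of the mean game can be computed in polynomial time. If $\kappa<2$, every exact equilibrium $x^*$ of the mean game satisfies $\|x^*-x^\circ\|\le\sqrt{nT}$.*

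*Proof.* Let $\Gamma_i(x)=2\alpha x_i+BX_{-i}$. If $z$ is a difference of feasible profiles and $Z=\sum_iz_i$, then
$$\langle\Gamma(z),z\rangle=2\alpha\|z\|^2+\langle Z,BZ\rangle-\sum_i\langle z_i,Bz_i\rangle=\alpha(\|z\|^2+\|Z\|^2).$$
We seek $x^\circ\in\prod_iK_i$ with $\langle\Gamma(x^\circ),y-x^\circ\rangle\ge0$ for all feasible $y$. After eliminating the volume constraints, the KKT conditions form a linear complementarity problem with a positive semidefinite matrix. This is a convex quadratic program, solvable exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980). Each $x_i^\circ$ minimizes $\alpha\|y\|^2+\langle y,BX^\circ_{-i}\rangle$ on $K_i$, so the first claim follows from (2).

The profile $x^*$ satisfies the same variational inequality with $2\alpha x^*_{it}$ replaced by a subgradient of $\phi$. Test each inequality at the other solution and add. With $z=x^*-x^\circ$, (2) gives $\alpha\|z\|^2\le\langle\Gamma(z),z\rangle\le\alpha\|z\|_1\le\alpha\sqrt{nT}\,\|z\|$. ∎

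## 4 Efficient Computation of Nash Equilibria

Once each volume constraint has a multiplier, equilibrium can be checked one period at a time from the players' expected holdings. This permits a dynamic program.

**Theorem 4.1.** *Let $0<\varepsilon\le1$. Put $\Lambda=2nT/\varepsilon$ if $\kappa\le2$, and $\Lambda=2nT\theta\kappa/\varepsilon$ if $\kappa>2$. An $\varepsilon$-Nash equilibrium can be computed in time $\Lambda^{O(\min\{k,T\})}$ times a polynomial in the input length.*

*Proof.* We work in the mean game. By Kakutani's theorem, it has an equilibrium $x^*$ in which players with equal volumes use equal schedules.

If $\kappa\le2$ and $\alpha T/4\le\varepsilon$, Lemma 3.2 finishes the proof. Otherwise we have a feasible $x^\circ$ with $\|x^*-x^\circ\|_\infty\le\Lambda$. It comes from Lemma 3.2 if $\kappa<2$, and can be any feasible profile if $\kappa>2$.

*A local certificate.* Define
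$$g(z,P)=\phi(z)+Pz-\min_{z'\in[\theta_L,\theta_U]}\big(\phi(z')+Pz'\big).$$
Subtracting a constant from all prices does not change a player's gain from deviating. So a feasible $x$ is an $\varepsilon$-equilibrium if there are numbers $\lambda_i$ with
$$g\big(x_{it},(BX_{-i})_t-\lambda_i\big)\le\varepsilon/T\quad\text{for all }i,t.\tag{3}$$

At $x^*$, linear programming duality gives $\lambda_i^*$ for which all these terms vanish. The valid multipliers form an intersection of $T$ closed intervals, none equal to $\mathbb R$. Choose an endpoint, the same one for players with equal volumes. Then $\lambda_i^*\in(BX^*_{-i})_t+\partial\phi(x^*_{it})$ for some $t$. In particular, $\lambda_i^*$ is within $\Lambda^{O(1)}$ of one of the $T$ known numbers $(BX^\circ_{-i})_t+2\alpha^+x^\circ_{it}$.

*Rounding.* Let $1/h$ be an integer. Round every $\lambda_i^*$ and every cumulative holding $\sum_{s\le t}x^*_{is}$ down to a multiple of $h$. The new trades satisfy $|\hat x_{it}-x^*_{it}|<h$ and $\hat x_{it}\in[\lfloor x^*_{it}\rfloor,\lceil x^*_{it}\rceil]$, so $\hat x$ is feasible.

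Let $P=(BX^*_{-i})_t-\lambda_i^*$. The function $g(\cdot,P)$ is nonnegative, affine between integers, and zero at $x^*_{it}$. Hence $g(\hat x_{it},P)=0$. Rounding changes $P$ by some $\Delta$ with $|\Delta|\le(n+n\kappa+1)h$, which we make at most $1$. If $z$ attains the minimum defining $g(\cdot,P+\Delta)$, then
$$g(\hat x_{it},P+\Delta)\le|\Delta|\,|\hat x_{it}-z|.$$
For $\kappa>2$ we have $|\hat x_{it}-z|\le2\theta\le\Lambda$. For $\kappa<2$, the two optimality conditions and (2) give $|\hat x_{it}-z|\le1+|\Delta|/(2\alpha)\le\Lambda$, using $\alpha>4\varepsilon/T$.

Thus some $1/h=\Lambda^{O(1)}$ makes the rounded solution satisfy (3). Each of its trades, holdings and multipliers lies in a known list of $\Lambda^{O(1)}$ candidates.

*Search for small $k$.* Enumerate one candidate multiplier for each distinct volume. Build a layered graph whose nodes at level $t$ are the $k$-tuples of candidate holdings after period $t$. Two nodes on consecutive levels determine all $x_{it}$ and $(BX_{-i})_t$. Join them if the trading limits and (3) hold for that period. Any path from zero holdings to the target volumes is an $\varepsilon$-equilibrium, and $\hat x$ gives such a path for some choice of multipliers. The search takes $\Lambda^{O(k)}$ steps.

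*Search for small $T$.* Enumerate the aggregate $X$ on the grid near $X^\circ$. For each player, list the candidate schedules $x_i\in K_i$ that satisfy (3) with $X_{-i}=X-x_i$ for some candidate $\lambda_i$. A dynamic program over the players, whose state is the partial sum of their schedules, finds one schedule per list with total $X$ if this is possible. The search takes $\Lambda^{O(T)}$ steps and succeeds for $X=\hat X$.

Lemma 3.1 converts the result into mixed strategies. ∎

## 5 Exact Coarse Correlated Equilibria in the General Game

A player's own schedule enters (1) nonlinearly only through its squared norm. One extra coordinate therefore linearizes the game, and we can optimize over the resulting polytope without enumerating share counts.

**Theorem 5.1.** *An exact CCE of any trading game can be computed in time polynomial in the input length.*

*Proof.* Let $\psi(x)=(x,\alpha\|x\|^2)$ and $Q_i=\operatorname{conv}\psi(\mathcal A_i)$. Linear optimization over $Q_i$ means minimizing some $\beta\|x\|^2+\langle P,x\rangle$ over $\mathcal A_i$.

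If $\beta\le0$, a vertex of $K_i$ is optimal. All vertices have the same norm, so sorting $P$ finds the optimum. If $\beta>0$, start from $(\theta_L,\dots,\theta_L)$ and buy the $V_i-T\theta_L$ cheapest additional shares. Their marginal costs are $\beta(2j-1)+P_t$ for $\theta_L<j\le\theta_U$, and binary search finds the cutoff. By the equivalence of optimization and separation (Grötschel, Lovász and Schrijver, 1988), $Q_i$ has a polynomial-time separation oracle.

Consider the linear system with variables $\omega_i\ge0$ and $y_i\in\omega_iQ_i$, and constraints
$$\sum_i\big\langle\omega_i\psi(x_i)-y_i,\ (BX_{-i},1)\big\rangle\ge1\quad\text{for every pure profile }x.\tag{4}$$
Given such $(\omega,y)$, let the players randomize independently with $\mathbb E\psi(x_i)=y_i/\omega_i$, and arbitrarily if $\omega_i=0$. The left side of (4) then has expectation zero. This expectation is affine in each $\mathbb E\psi(x_i)$ separately. Minimizing it over one player at a time yields a pure profile that violates (4).

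The ellipsoid method therefore proves the system infeasible using the constraints of a polynomial-size set $S$ of profiles. By homogeneity, for every distribution over pairs (player, deviation), some profile in $S$ gives nonpositive expected gain. By the minimax theorem, an exact CCE is supported on $S$. We find it by a linear program in $|S|$ variables, with best responses as the separation oracle. ∎

## 6 Hardness of Nash Equilibria in the General Game

**Theorem 6.1.** *There are absolute constants $C_0$ and $n_0$ such that both of the following problems are PPAD-hard for trading games with $\kappa\in(1.11,1.12)$:*

1. *computing an $(nT)^{-C_0}$-Nash equilibrium;*
2. *computing an $\varepsilon$-Nash equilibrium when $n\le n_0$ and $\varepsilon$ is given in binary.*

Section 6.1 shows that volumes can simulate a private price for each player in each period. Section 6.2 chooses these prices so that every equilibrium describes a closed run of a register program. Section 6.3 writes programs that evaluate circuits, and Section 6.4 completes the proof. Throughout, $\delta=\kappa-1$.

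### 6.1 Volumes as Private Prices

**Definition 6.2 (Biased Game).** In a biased game with prices $b\in\mathbb Q^{n\times T}$, every volume is zero, and each trade $x_{it}$ ranges over its own finite integer interval containing $\{-1,0,1\}$. Player $i$ pays $\langle x_i,BX\rangle+\langle b_i,x_i\rangle$.

**Lemma 6.3.** *Let $n\ge2$ and $\delta=p/q$, where $\gcd(p,q)=1$ and $n^2-1$ divides $q$. If $qb$ is integral, we can construct in polynomial time a trading game that is strategically equivalent, by a translation of strategies, to a biased game with prices $b$.*

*Proof.* Substitute $x^0+x$ into (1), where $x^0$ is an integer profile and each $x_i$ sums to zero. Up to terms independent of $x_i$, the result is the biased cost with prices $2\alpha x_i^0+BX^0_{-i}$.

Write the period-$t$ trades of $x^0$ as $u_t-u_{t-1}$, where $u_0,\dots,u_T\in\mathbb Z^n$. With $J$ the all-ones matrix, the period-$t$ prices are
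$$(J-\delta I)u_t+(\delta J-I)u_{t-1}-\kappa(J-I)u_0.$$
The last term is constant in $t$ and does not affect costs. So it suffices to solve, in integers,
$$(qJ-pI)u_t+(pJ-qI)u_{t-1}=q\,b_{\cdot t}\qquad(t=1,\dots,T).$$

Up to sign, the two blocks have determinants $p^{n-1}(qn-p)$ and $q^{n-1}(pn-q)$. Suppose a prime divides both. It cannot divide $q$, since the first determinant is coprime to $q$. So it divides $pn-q$, hence not $p$, and hence it divides $qn-p$. It then divides $n(qn-p)+(pn-q)=q(n^2-1)$, and therefore $q$. This is a contradiction.

Deleting the columns of $u_0$, or those of $u_T$, leaves a block triangular square matrix. The system thus has two coprime maximal minors. Cramer's rule and Bézout's identity give an integer solution in polynomial time. Finally, set $V_i=\sum_tx^0_{it}$ and $\theta_U=-\theta_L=\|x^0\|_\infty+1$. ∎

### 6.2 Equilibria as Runs of a Program

Let $\kappa_0=\sqrt5/2$ and $\delta_0=\kappa_0-1$.

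**Definition 6.4 (Program).** A program is a sequence of the following instructions on real registers $r_1,r_2,\dots$.

- $\mathrm{Swap}(i,j)$ exchanges $r_i$ and $r_j$.
- $\mathrm{Push}(I,j,\mu)$, where $|I|\in\{1,2\}$ and $j\notin I$, finds $u\in\mathbb R^I$ with
$$\min\Big\{u_i,\ \delta_0u_i+\sum_{i'\in I}u_{i'}-(r_j-r_i-\mu)\Big\}=0\qquad(i\in I).\tag{5}$$
It then moves the amount $\kappa_0u_i$ from $r_j$ to each $r_i$. We call $\mu\in\mathbb Q(\sqrt5)$ the *margin*.

A push with negative margin is a *source*. We require every source to have $|I|=1$ and $\mu\ge-40$, and to be immediately preceded by $\mathrm{Push}(I,j,0)$.

System (5) is a linear complementarity problem whose matrix is symmetric with eigenvalues at least $\delta_0$. Its solution is therefore unique and $O(1)$-Lipschitz in the data. A *single* push, with $I=\{i\}$, moves the amount $(r_j-r_i-\mu)^+$.

A *closed run with error $\xi$* is a sequence of register states that ends where it starts, in which each state is within $\xi$, in the sup norm, of the result of applying the corresponding instruction to the previous state.

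**Lemma 6.5.** *Consider a program with $R$ registers, $M$ instructions, $N\ge1$ sources, and margins of absolute value at most $D$, where $D\ge40$. Let $0<\xi\le1/M$. We can construct in polynomial time a trading game with $n\le R+2$, $T=O(M)$ and $\kappa\in(1.11,1.12)$, and a number $\varepsilon\ge(\xi/(RMD))^{O(1)}$, with the following property.*

*Every $\varepsilon$-Nash equilibrium yields, in polynomial time, a closed run with error $\xi$. In this run, the single pushes of margin $1$ move a total of at most $CN$, where $C$ is an absolute constant.*

The idea is to make selected players nearly indifferent to trading one share, and to store numbers in their expected holdings. Summing all players' equilibrium conditions will show that almost no other trading occurs.

*Proof.* **Construction.** Use one player per register and a spare player $o$. Add an idle player if needed to make $n$ even. Number the periods *backward in time* by $s=1,\dots,T$, with $T$ even. Odd periods are *neutral*. Each even period is a *buy* period ($\pi_s=1$) or a *sell* period ($\pi_s=-1$), and has a margin and a set of *active* players. All pairs $(i,s)$ that are not active are *passive*.

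Let $\mathrm{Link}(i)$ denote a buy period followed by a sell period, both with active set $\{i\}$ and margin $0$. Fill the even periods by translating the instructions in order:

- $\mathrm{Push}(I,j,\mu)$ becomes $\mathrm{Link}(o)$, a buy period with active set $I$ and margin $\mu$, $\mathrm{Link}(j)$, $\mathrm{Link}(o)$.
- $\mathrm{Swap}(i,j)$ becomes $\mathrm{Link}(o)$, $\mathrm{Link}(i)$, $\mathrm{Link}(j)$, $\mathrm{Link}(o)$.

For a sufficiently large absolute constant $C_1$, set
$$\zeta=\frac{10^{-6}}{nT},\qquad\sigma=\frac{\xi\zeta}{C_1ND},\qquad\varepsilon=\sigma^4.$$
In an even period with margin $\mu$, put $\mu_{is}=\sigma\mu$ for active players and $\mu_{is}=\zeta$ for the others.

Let $q$ be the least power of $n^2-1$ exceeding $2n^2/\varepsilon$. Choose $p\equiv1\pmod{2(n^2-1)}$ with $|p/q-\delta_0|\le\varepsilon$, and put $\kappa=1+p/q$. Round $\zeta$ and all $\mu_{is}$ toward zero to multiples of $1/q$, keeping their names. Then $|\mu_{is}|\le\zeta$. Define
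$$b_{is}=0\quad(s\text{ odd}),\qquad b_{is}=-\pi_s(\alpha-\mu_{is})\quad(s\text{ even}).$$
Since $p$ and $q$ are odd and coprime, $q\alpha=(q-p)/2$ is an integer and Lemma 6.3 applies. We may therefore analyze the biased game. Note that $0.44<\alpha<0.445$ and $\delta<0.12$.

**Equilibrium inequalities.** Fix an $\varepsilon$-Nash equilibrium. Write $\mathbf x_{is}$ and $\mathbf X_s$ for the random trades and their sum, and $x_{is}$ and $X_s$ for their means. For multipliers $\lambda_i$ chosen below, define
$$H_s=\kappa\sum_{s'\le s}X_{s'},\qquad r_{is}=-\lambda_i+\kappa\sum_{s'\le s}x_{is'},\qquad w_{is}=H_s-r_{is},$$
$$y_{is}=w_{i,s-1}+\delta X_{-i,s},\qquad\nu_{is}=y_{is}-b_{is},\qquad f_{is}(z)=\alpha z^2-\nu_{is}z.$$
All volumes are zero, so $H$, $r$ and $w$ take the same values at $0$ and $T$. We regard the periods as cyclic.

Zero volumes also give $(BX_{-i})_s=-\delta X_{-i,s}-\kappa\sum_{s'<s}X_{-i,s'}=\lambda_i-y_{is}$ in the backward numbering. Hence a feasible schedule $z$ costs player $i$ exactly $\sum_sf_{is}(z_s)$ in expectation.

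Let $\lambda_i$ be the cutoff price in her greedy best response, as in Section 5. That response minimizes each $f_{is}$ separately over the permitted integers. Call the minimum $-d_{is}$. Testing $z=0,\pm1$ gives $d_{is}\ge0$ and $|\nu_{is}|\le\alpha+d_{is}$. The equilibrium condition is
$$\sum_s\big(\mathbb Ef_{is}(\mathbf x_{is})+d_{is}\big)\le\varepsilon,\tag{6}$$
and every summand is nonnegative.

The players' costs add up to $\alpha\|\mathbf X\|^2+\sum_i\langle b_i,\mathbf x_i\rangle$. Also $\mathbf X_s^2\ge\pi_s\mathbf X_s$, because $\mathbf X_s$ is an integer. Summing (6) over the players therefore gives
$$\alpha\sum_{s\text{ odd}}\mathbb E\mathbf X_s^2+\sum_{s\text{ even}}\sum_i\mu_{is}\pi_sx_{is}+\sum_{i,s}d_{is}\le n\varepsilon.\tag{7}$$

**Coarse bounds.** By (6) and Jensen's inequality, $f_{is}(x_{is})\le\varepsilon$. So $|x_{is}|\le1+3d_{is}+2\sqrt\varepsilon$. Inserting this in (7) gives
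$$\alpha\sum_{s\text{ odd}}\mathbb E\mathbf X_s^2+(1-3\zeta)\sum_{i,s}d_{is}\le n\varepsilon+2nT\zeta\le3\cdot10^{-6}.$$
Thus $d_{is}\le10^{-5}$, $|\nu_{is}|\le0.45$ and $|x_{is}|\le1.01$ for all $i,s$. Also $|X_s|\le0.01$ for odd $s$.

Drop the subscripts for a moment. For every integer $z$,
$$f(z)+d\ge(\alpha+d-\nu)z^++(\alpha+d+\nu)z^-,$$
because the difference is $(|z|-1)(\alpha|z|-d)\ge0$. Both coefficients on the right are nonnegative, so (6) yields
$$(\alpha-\nu_{is})^+x_{is}^+\le\varepsilon,\qquad(\alpha+\nu_{is})^+x_{is}^-\le\varepsilon.\tag{8}$$

**Trades follow the direction of the period.** For odd $s$ we have
$$w_{i,s-1}=\nu_{is}-\delta(X_s-x_{is}),\qquad w_{is}=\nu_{is}+X_s-x_{is}.\tag{9}$$
Both quantities have absolute value at most $0.6$. This follows directly from the coarse bounds, except for $w_{is}$ when $|x_{is}|>0.1$. In that case (8) shows that $\nu_{is}$ has the sign of $x_{is}$ and $|\nu_{is}|\ge0.43$, which suffices.

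For even $s$, we have $y_{is}=(w_{i,s-1}+\delta w_{is})/\kappa$, and both neighboring periods are odd. Hence $|y_{is}|\le0.6$, and $\alpha+\pi_s\nu_{is}\ge2\alpha-0.6-\zeta\ge1/4$. By (8) and the bound $|\nu_{is}|\le\alpha+d_{is}$,
$$\pi_sx_{is}\ge-4\varepsilon,\qquad\pi_sy_{is}\le\mu_{is}+d_{is}\qquad(s\text{ even}).\tag{10}$$

**Neutral periods carry little trade.** Let $s$ be odd and put $\pi=\pi_{s+1}$. Applying (10) to period $s+1$ gives $\pi w_{is}\le0.01$. Then (9) gives $\pi x_{is}\ge-1/2$.

An integer random variable with mean $x$ has variance at least $|x|-x^2$. So $(\pi x_{is})^-\le2\operatorname{Var}\mathbf x_{is}$. By independence, these negative parts sum to at most $2\,\mathbb E\mathbf X_s^2$. Since $|X_s|\le\mathbb E\mathbf X_s^2$, we obtain
$$\sum_i|x_{is}|\le5\,\mathbb E\mathbf X_s^2\qquad(s\text{ odd}).$$

Now define the total error
$$e=\sqrt\varepsilon+\sum_{i,s}d_{is}+\sum_{(i,s)\text{ passive}}|x_{is}|.$$
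Use the last bound for odd periods in (7), and use $\pi_sx_{is}\ge|x_{is}|-8\varepsilon$ for even periods. This gives
$$\zeta e+\sum_{\text{active},\ \mu_{is}>0}\mu_{is}|x_{is}|\ \le\ \sigma^2+40\sigma\sum_{\mu_{is}<0}|x_{is}|.\tag{11}$$
For each active pair, (8) and (10) also give
$$\big|\min\{\pi_sx_{is},\ \mu_{is}-\pi_sy_{is}\}\big|\le e.\tag{12}$$

**The instructions are executed.** In this step, equalities hold up to $O(e)$ with an absolute constant. A register $r_i$ is constant while its player is passive, and $H$ is constant in neutral periods.

During $\mathrm{Link}(i)$ all other players are passive, so $w_i$ is constant and $y_i=w_i$. By (10), the buy period gives $w_i\le0$ and the sell period gives $w_i\ge0$. Thus $H=r_i$ at both ends of the link. It follows that if $\mathrm{Link}(i)$ is followed directly by $\mathrm{Link}(j)$, register $i$ receives the value that register $j$ has before its link. Applying this three times shows that the Swap block exchanges $r_i$ and $r_j$.

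Consider a Push block with initial registers $r$, and let $x_i$ for $i\in I$ be the active trades in its buy period. These trades raise each $r_i$ by $\kappa x_i$. Since $\mathrm{Link}(j)$ comes next, $H=r_j$ just after that period. Hence $H=r_j-\kappa\sum_{i\in I}x_i$ just before it. The first link stores this value in register $o$, and the last two links copy it into register $j$. In the buy period we also have
$$y_i=r_j-r_i-\sum_{i'\in I}x_{i'}-\delta x_i.$$
So (12) says that $x$ satisfies (5), with margin $\sigma\mu$, up to a residual vector $v$ of size $O(e)$. Here the rounding of the margins and the replacement of $\kappa$ by $\kappa_0$ contribute $O(\varepsilon)$. The vector $x-v$ solves (5) exactly for data perturbed by $O(e)$. By Lipschitz continuity, the block executes $\mathrm{Push}(I,j,\sigma\mu)$ with error $O(e)$.

**The error is small.** The push preceding a source leaves $r_j-r_i\le O(e)$. So each source has $|x_{is}|=O(\sigma+e)$, and the right side of (11) is $O(N\sigma(\sigma+e))$. For large $C_1$, the term $O(N\sigma e)$ is at most $\zeta e/2$. Therefore
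$$e=O(N\sigma^2/\zeta),\qquad\sum_{\text{active},\ \mu_{is}>0}\mu_{is}|x_{is}|=O(N\sigma^2).$$
The vectors $r/\sigma$ at the block boundaries form a closed run with error $O(e/\sigma)\le\xi$. A push of margin $1$ has $\mu_{is}\ge\sigma/2$. These pushes therefore move a total of $O(N+M\xi)=O(N)$. ∎

### 6.3 Programs for Circuits

Write $[z]=\min\{1,\max\{0,z\}\}$.

**Definition 6.6 (Cyclic Circuit).** A *layer* of width $W$ is a map $[0,1]^W\to[0,1]^W$ in which each output is one of
$$1,\qquad(z_u+z_v)/2,\qquad[z_u+z_v],\qquad[z_u-z_v],$$
where $u=v$ is allowed. An *$\eta$-solution* for layers $F_1,\dots,F_L$ is a sequence $z^1,\dots,z^{L+1}$ with $z^{L+1}=z^1$ and $\|z^{l+1}-F_l(z^l)\|_\infty\le\eta$ for all $l$.

Our instructions preserve the sum of the registers, so a program cannot simply erase a value. We instead clear the workspace by averaging it. Each variable is stored together with its negative, which keeps that average steady.

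**Lemma 6.7.** *Given $L$ layers of width $W$ and $0<\eta\le1/2$, we can construct in time polynomial in $W$, $L$ and $\log(1/\eta)$ a trading game with $n=\Theta(W)$ and $\kappa\in(1.11,1.12)$, and a number $\varepsilon\ge(\eta/(WL))^{O(1)}$, such that every $\varepsilon$-Nash equilibrium yields an $\eta$-solution in polynomial time.*

*Proof.* Instructions commute with adding a constant to all registers. We describe values relative to a reference level, and call an unused register at that level *fresh*. We need four subroutines. The parameters $D\ge100$ and $\tau>0$ are chosen below.

*Sort.* $\mathrm{Push}(\{i\},j,0)$ puts the larger value in $r_i$ and the smaller in $r_j$.

*Constant.* On two fresh registers, $\mathrm{Push}(\{i\},j,0)$ followed by $\mathrm{Push}(\{i\},j,-a)$ produces $a$ and $-a$, for $0<a\le40$. These are the only sources.

*Average.* Suppose $|r_i-r_j|\le2\mu$. The instructions $\mathrm{Push}(\{i\},j,\mu)$ and $\mathrm{Push}(\{j\},i,\mu)$ act on $\Delta=r_j-r_i$ by $\Delta\mapsto\min\{\Delta,2\mu-\Delta\}$ and then $\Delta\mapsto\max\{\Delta,-2\mu-\Delta\}$. They leave $|\Delta|\le\mu$. Taking $\mu=D/2,D/4,\dots$ averages two values at distance at most $D$, to within $\tau$, in $O(\log(D/\tau))$ instructions.

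*Amplify.* Let $A=20+8\sqrt5<40$, so that $\kappa_0\delta_0A=5$. Apply $\mathrm{Push}(\{1,2\},3,0)$ to the values $(z,0,A)$, where $|z|\le4$. Since $\kappa_0^2=5/4$, the solution of (5) is
$$u_1=4(\delta_0A-\kappa_0z)\ge0,\qquad u_2=4(\delta_0A+z)\ge0.$$
The first register becomes $20-4z$. Averaging it with the constant $-20$ gives two copies of $-2z$.

Averaging $-2z$ with a fresh register gives two copies of $-z$, so we can negate and copy. Averaging, amplifying and negating computes a sum. Sorting against $0$ and $1$ truncates any real value. Making copies along balanced trees, we can thus evaluate a layer and its negative using $O(W)$ subroutines and fresh registers. Every path of dependence passes through $O(\log W)$ amplifiers.

**The program.** Use a *primary* and a *mirror* register for each of the $W$ variables, and $m$ scratch registers. Here $m=\Theta(W)$ is a sufficiently large power of two, with $m\ge4W$. For $l=1,\dots,L$:

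1. Apply $\mathrm{Push}(\{i\},j,1)$ to every ordered pair of distinct scratch registers.
2. Index the scratch registers by a hypercube, and average along each dimension in turn. They are now fresh, and the reference level $G_l$ is their mean at the start of this step.
3. Let $z^l_v=[r_v-G_l]$, where $r_v$ is the $v$th primary register at the start of step 2. Compute $G_l+F_l(z^l)_v$ and $G_l-F_l(z^l)_v$. Swap them into the $v$th primary and mirror registers.

The number of sources is $N=O(WL)$, independently of $D$ and $\tau$. Set $D=3CN+100$ and $\xi=\tau/M$, where $\tau\le1$ and $M$ is the program length. Take the closed run given by Lemma 6.5, and read $G_l$ and $z^l$ from it.

**Analysis.** When step 1 treats a pair, its difference is at most $1+CN$. Each register changes by at most $CN+1$ during the step. So all scratch values are within $D$ of one another when step 2 starts, as the averaging requires.

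Compare steps 2 and 3 with an ideal execution from the same state, using exact averages and no errors. Swaps and single pushes are nonexpansive in the sup norm, and the other pushes are $O(1)$-Lipschitz. By the bound on amplifiers along a path, each error grows by a factor of at most $W^{O(1)}$ within the layer. A layer contains $W^{O(1)}$ averages, and $M\xi=\tau$. The two executions therefore end within $\beta=W^{O(1)}\tau$ of each other.

At the start of step 2 of the next layer, the primary and mirror registers thus hold $G_l\pm F_l(z^l)_v+O(\beta)$. The sum of all registers stays within $O(W\tau)$ of its initial value, which we write as $(m+2W)\bar G$. Hence
$$mG_{l+1}+2WG_l=(m+2W)\bar G+O(W\beta),$$
and so $|G_{l+1}-\bar G|\le\frac12|G_l-\bar G|+O(\beta)$.

The run is closed, so this holds cyclically. Taking the maximum over $l$ gives $G_l=\bar G+O(\beta)$ for every $l$. Consequently
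$$z^{l+1}_v=\big[G_l+F_l(z^l)_v-G_{l+1}+O(\beta)\big]=F_l(z^l)_v+O(\beta).$$
A suitable $\tau=\eta/(2W)^{O(1)}$ makes this an $\eta$-solution. The length $M$ is then polynomial in $W$, $L$ and $\log(1/\eta)$, which gives the stated bounds. ∎

### 6.4 Proof of the Hardness Theorem

We use two published results.

**Theorem 6.8 (Filos-Ratsikas et al., 2021).** *For some constant $\eta>0$, finding an $\eta$-solution for a single layer is PPAD-hard, even if the layer uses only the gates $1$ and $[z_u-z_v]$.*

**Theorem 6.9 (Deligkas, Fearnley and Savani, 2020).** *It is PPAD-hard to find an exact fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a straight-line program with a constant number of variables. The operations are rational constants in $[0,1]$, $[z+z']$, $[z-z']$, and $[az]$ for rational constants $a\ge0$.*

*Proof of Theorem 6.1.* Part 1 follows from Theorem 6.8 and Lemma 6.7, which give $\varepsilon\ge n^{-O(1)}$.

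For part 2, take $F$ as in Theorem 6.9. It suffices to find $z$ with $\|F(z)-z\|_\infty\le2^{-\ell}$, for a large enough $\ell$ polynomial in the size of $F$. Indeed, fixing which truncations are active at $z$ defines a polytope on which $F$ is affine. Minimizing $\|F(z')-z'\|_\infty$ there is a linear program of size polynomial in that of $F$. Its value is at most $2^{-\ell}$, and hence is zero.

Next we express the program by layers. Layers can copy a value and produce the constants $0$ and $1$. To compute $[az]$, write $a=2^ja'$ with $j\ge0$ and $0\le a'<1$. Reading $\ell'$ binary digits of $a'$ from last to first, we approximate $a'z$ by $\ell'$ averages with $z$ or $0$. Then $j$ truncated doublings give $[az]$ to within $2^{j-\ell'}$. Constants are obtained by taking $z=1$. A final layer copies the outputs to the inputs. This uses $O(1)$ extra variables.

The original program magnifies errors by at most an exponential in its size, so a polynomial $\ell'$ approximates $F$ to within $2^{-\ell-1}$. Each of the resulting $L$ layers is $2$-Lipschitz. An $\eta$-solution with $\eta=2^{-\ell-L-1}$ therefore gives the required $z$. The width is constant, so Lemma 6.7 produces a game with a constant number of players and with $\log(1/\varepsilon)$ polynomially bounded. ∎

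## 7 Limitations and Future Work

Our hard instances have exponentially large volumes, and their value of $\kappa$ depends on the instance. They do not rule out a Nash algorithm polynomial in $n$, $T$, $\theta$ and $1/\varepsilon$ when both $k$ and $T$ grow. That question remains open, as does hardness for $\kappa>2$. We also do not know whether exact equilibria can be computed efficiently for two players. Finally, our algorithms are centralized, and it would be useful to have learning dynamics that match Theorem 4.1.
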